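# On the mean squared error of a convolution type kernel estimator

Claude

*Autonomous unpublished manuscript*

## Abstract

A short proof is given of Herrmann's expansions for the bias, variance and mean squared error of the Gasser-Müller estimator with kernel quantile estimators as integration limits. The setting is hers: a random design with a smooth positive density on the unit interval, smooth regression and variance functions, smooth kernels with boundary corrections, and bandwidths that tend to zero more slowly than $n^{-1/2}$. The conditional mean and the conditional variance are both compared with telescoping sums, and the differences are controlled by one elementary lemma on uniform spacings. Her rate for the mean squared error is obtained unchanged, uniformly up to the boundary. Some details of her bias and variance formulas, among them a sign and a constant, are corrected.

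## 1 Introduction

Consider $n$ independent copies of a pair $(T,Y)$ with $T\in[0,1]$, labelled so that $T_1\le\dots\le T_n$. We want to estimate

$$r(t)=E(Y\mid T=t).$$

Write $\sigma^2(t)=\operatorname{Var}(Y\mid T=t)$, and let $f$, $F$ and $Q=F^{-1}$ be the density, distribution function and quantile function of $T$. A convolution type estimator with kernel $K$ and bandwidth $h$ has the form

$$\hat r(t)=\sum_{i=1}^n Y_i\int_{s_{i-1}}^{s_i}\frac1hK\Big(\frac{t-u}{h}\Big)\,du. \tag{1.1}$$

Gasser and Müller (1979) take the limits $s_i$ halfway between neighbouring design points. For a random design, the resulting asymptotic variance is $3/2$ times that of the local linear estimator, because the lengths $s_i-s_{i-1}$ fluctuate. Chu and Marron (1991), Jones, Davies and Park (1994) and Hall and Turlach (1995) reduce this fluctuation by averaging over more design points.

Herrmann (1996) takes for $s_i$ a kernel quantile estimator with a second bandwidth $g$. Her main result consists of unconditional expansions of bias and variance (her Propositions 1 and 2) and the resulting bound for the influence of $g$ on the mean squared error (her Corollary). Her proof, the only one we know, expands each summand about a deterministic quantile. It needs eleven separate moment estimates for the lengths and their products with quantile errors.

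We keep her conditioning on the design and her use of the telescoping property of (1.1) for the bias. The simplification comes from two observations. First, the main term of the conditional variance also telescopes, so no Taylor expansion of $K$ is needed. Second, the random first order corrections are linear in the uniform spacings, and their expectations can all be bounded by inserting one extra sample point. Products of errors then require only Hölder's inequality.

Section 2 defines the estimator and lists the assumptions. Section 3 proves the three results and ends with the corrections that the original statements need. The Appendix proves the auxiliary facts. None of Herrmann's lemmas is used.

## 2 The convolution type estimator with smoothed limits

### 2.1 Definition

Let $K$ be a kernel of order $k\ge2$ and $K_s$ a kernel of order $m\in\{2,4\}$, both supported on $[-1,1]$. Within one bandwidth of $0$ or $1$ they are replaced by boundary kernels of the same orders. Put

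$$\kappa(u)=\frac1hK\Big(\frac{t-u}h;t,h\Big),\qquad L(p,v)=\frac1gK_s\Big(\frac{p-v}g;p,g\Big),$$

where the extra arguments indicate this replacement. With $N=n+1$, $p_j=j/N$ and $x_j=(j+\frac12)/N$, Herrmann's estimator is given by

$$w_{ij}=\int_{x_{j-1}}^{x_j}L(x_i,v)\,dv,\qquad s_i=\sum_{j=1}^nw_{ij}T_j\quad(0\le i\le n),\qquad \hat r(t)=\sum_{i=1}^nY_i\int_{s_{i-1}}^{s_i}\kappa. \tag{2.1}$$

The $s_i$ need not increase, and integrals are oriented. We also treat the *version with fixed ends*, in which the first integral starts at $0$ and the last one stops at $1$.

### 2.2 Assumptions

The following conditions hold throughout.

**(A)** $r\in C^k[0,1]$ and $Q\in C^4[0,1]$. The functions $f$ and $\sigma^2$ are Lipschitz and positive on $[0,1]$.

**(B)** The function $\kappa$ vanishes outside $[0,1]\cap[t-2h,t+2h]$ and has Lipschitz constant $O(h^{-2})$ on $\mathbb R$, uniformly in $t$. The function $L(p,\cdot)$ vanishes outside $[0,1]\cap[p-2g,p+2g]$, and $L$ has Lipschitz constant $O(g^{-2})$ on $[0,1]\times\mathbb R$. Moreover $L(p,v)=O(g^{-3}(1-v)^2)$ for $p\le v\le1$.

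**(C)** $h\to0$, $g\to0$, $nh^2\to\infty$ and $ng^2\to\infty$.

These follow from Herrmann's conditions. In particular, she takes the derivative of the right boundary kernel to be Lipschitz in $(1-p)/g$. As it vanishes beyond the support, this gives $\partial_vL=O(g^{-3}(1-v))$ for $p\le v\le1$, and hence the last part of (B). We do not need the Lipschitz continuity of $K'$ that her variance proof uses.

## 3 Bias, variance and choice of the bandwidths

Write $\mu_j(K)=\int x^jK(x)\,dx$, $M(K)=\int K^2$ and $K_t=K(\cdot\,;t,h)$. We compare the bias $B(t)$ and the variance $V(t)$ of $\hat r(t)$ with two quantities that do not depend on $g$:

$$\begin{aligned}
B_0(t)&=\int\kappa r-r(t)=\frac{(-h)^k}{k!}r^{(k)}(t)\mu_k(K_t)+o(h^k),\\
V_0(t)&=\frac1n\int\frac{\kappa^2\sigma^2}{f}=\frac{\sigma^2(t)M(K_t)}{nhf(t)}+O(n^{-1}).
\end{aligned}\tag{3.1}$$

Both expansions are uniform on $[0,1]$. The first is Taylor's formula, and the second holds because $\sigma^2/f$ is Lipschitz. Further, let

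$$\beta(p)=\int L(p,v)Q(v)\,dv-Q(p),\qquad \delta=(g/n)^{1/2}+g^m,\qquad\lambda=1+\delta/h.$$

By (C), $n^{-1}=o(\delta)$ and $\delta=o(g)$.

For a random variable $R$, the notation $R=O_*(a)$ means that $(E|R|^q)^{1/q}=O(a)$ for every fixed $q\ge1$, uniformly in $t$ and in all indices. Such bounds can be added and multiplied, by the inequalities of Minkowski and Hölder.

Lemmas 2 and 3 of the Appendix give two linear expansions:

$$\begin{aligned}
T_i-s_i&=gX_i-\beta_i+O_*(n^{-1}),\\
\Lambda_i:=Nf(T_i)(s_i-s_{i-1})&=1+Z_i+f(T_i)d_i+O_*(\delta).
\end{aligned}\tag{3.2}$$

Here $X_i$ and $Z_i$ are centred linear forms in the uniform spacings, both $O_*((ng)^{-1/2})$. The numbers $\beta_i=\beta(x_i)+O(n^{-1})$ are deterministic and $O(g^m+n^{-1})$. Their scaled differences $d_i=N(\beta_i-\beta_{i-1})$ are both $O(g)$ and $O(\delta/g)$. Consequently

$$\Lambda_i-1=O_*(\delta/g),\qquad s_i-s_{i-1}=O_*(n^{-1}),\qquad T_i-s_i=O_*(\delta).$$

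The last bound includes $i=0$, with $T_0=0$. Since $T_1$ and $1-T_n$ are $O_*(n^{-1})$, both $s_0$ and $1-s_n$ are $O_*(\delta)$.

Call $\phi$ a *window function* if it has the support and Lipschitz properties required of $\kappa$ in (B). Its supremum and total variation are then $O(h^{-1})$, and $\phi(0)=\phi(1)=0$. Products of $\kappa$ or $h\kappa^2$ with fixed Lipschitz functions on $[0,1]$ are window functions. For $\phi_i=\int_{s_{i-1}}^{s_i}\phi$, telescoping and the Lipschitz property give

$$\sum_{i=1}^n\phi_i=\int_0^1\phi-\mathcal E(\phi),\qquad \mathcal E(\phi)=\int_0^{s_0}\phi+\int_{s_n}^1\phi=O_*(\delta^2h^{-2}), \tag{3.3}$$

$$\phi_i=N^{-1}\Lambda_i\,(\phi/f)(T_i)+O_*(\delta n^{-1}h^{-2}). \tag{3.4}$$

Lemma 1(ii), applied to $\phi\circ Q$, gives

$$E\,\frac1N\sum_{i=1}^nX_i\phi(T_i)=O\Big(\frac1{nh}\Big),\qquad E\,\frac1N\sum_{i=1}^nZ_i\phi(T_i)=O\Big(\frac1{nh}\Big). \tag{3.5}$$

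Finally we need a rule for adding remainders. Let $J_i$ be the smallest interval containing $Q(p_i)$, $T_i$, $s_{i-1}$ and $s_i$. Call $R_i$ *local* if it vanishes whenever $J_i$ misses $[t-2h,t+2h]$. Then

$$R_i\text{ local and }R_i=O_*\Big(\frac a{nh}\Big)\quad\Longrightarrow\quad\sum_{i=1}^nR_i=O_*(\lambda a). \tag{3.6}$$

To see this, put $H=\lambda h$ and note that $|J_i|=O_*(n^{-1/2}+\delta)=O_*(H)$. The indicator that $J_i$ meets $[t-2h,t+2h]$ is at most

$$\Big(\frac{3H+|J_i|}{H+|Q(p_i)-t|}\Big)^2=O_*\Big(\{1+|Q(p_i)-t|/H\}^{-2}\Big).$$

These bounds sum to $O(nH)$, since consecutive points $Q(p_i)$ are at least $1/(N\max f)$ apart. This proves (3.6). Every remainder summed below is local, because it is a difference of terms containing a value of $\kappa$ on $J_i$.

We begin with the bias.

**Proposition 1:** *Assume (A)–(C), and let $\Gamma(t)=\int\kappa(u)r'(u)\beta(F(u))\,du$. Both versions of the estimator satisfy, uniformly in $t\in[0,1]$,*

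$$B(t)=B_0(t)-\Gamma(t)+o(g^m)+O(n^{-1}+\delta^2h^{-2}).$$

*The term $\delta^2h^{-2}$ can be replaced by $\delta^2h^{-1}\asymp n^{-1}gh^{-1}+g^{2m}h^{-1}$ on $[h+cg,1-h-cg]$, for any fixed $c>0$. For the version with fixed ends it can be so replaced on all of $[0,1]$. Moreover $\Gamma(t)=O(g^m)$ uniformly on $[0,1]$, and*

$$\Gamma(t)=\frac{g^m}{m!}\mu_m(K_s)\,r'(t)\,Q^{(m)}(F(t))+o(g^m) \tag{3.7}$$

*uniformly on $[Q(g)+h,\,Q(1-g)-h]$. If $g=o(h)$, then (3.7) is uniform on $[0,1]$.*

**Proof of Proposition 1:** Let $\mathbf T=(T_1,\dots,T_n)$. By (3.3),

$$E(\hat r(t)\mid\mathbf T)=\int\kappa r-\mathcal E(\kappa r)+S,\qquad S=\sum_{i=1}^n\int_{s_{i-1}}^{s_i}\kappa(u)\{r(T_i)-r(u)\}\,du. \tag{3.8}$$

Let $\epsilon$ stand for deterministic bounds of the form $O(n^{-1}+n^{-1}gh^{-1})+o(g^m)$. By (C) we have $\epsilon=O(\delta)$, so

$$\lambda\epsilon=O(n^{-1}+\delta^2/h)+o(g^m).$$

For $u\in[0,1]$ between $s_{i-1}$ and $s_i$ we have $F(u)-x_i=O_*(n^{-1/2}+\delta)$, and $n^{-1/2}+\delta=o(g)$. By Lemma 2, $\beta$ has Lipschitz constant $O(g^{m-1})$. Taylor's formula and (3.2) therefore give

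$$r(T_i)-r(u)=r'(u)(T_i-u)+O_*(\delta^2)=r'(u)\{gX_i-\beta(F(u))\}+O_*(\epsilon),$$

where the bounds hold for the supremum over these $u$. With $\psi=\kappa r'$, rule (3.6) yields

$$S=\sum_{i=1}^ngX_i\psi_i-\int_{s_0}^{s_n}\psi(u)\beta(F(u))\,du+O_*(\lambda\epsilon).$$

The integral equals $\Gamma(t)+O_*(g^m\delta/h)$. In the sum we replace $\psi_i$ by $N^{-1}(\psi/f)(T_i)$. By (3.4) and (3.6) the total error is $O_*(\lambda\epsilon)$, because

$$\Big(\frac gn\Big)^{1/2}\Big(\frac\delta g+\frac\delta h\Big)=\frac1n+\frac g{nh}+o(g^m).$$

The new sum has expectation $O(g/(nh))$ by (3.5). Hence

$$ES=-\Gamma(t)+o(g^m)+O(n^{-1}+\delta^2/h),$$

and (3.3) gives the first assertion.

For the two improvements we show that the end term in (3.8) is $O_*(\delta^2/h)$. If $t\in[h+cg,1-h-cg]$, then $\int_0^{s_0}\kappa r$ vanishes unless $s_0>cg$. It is therefore

$$O(h^{-1}s_0^4g^{-3})=O_*(\delta^2/h),$$

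since $\delta^2=O(g^3)$. The right end is treated in the same way. With fixed ends, $\mathcal E(\kappa r)$ is replaced for every $t$ by

$$\int_0^{s_0}\kappa\,\{r-r(T_1)\}+\int_{s_n}^1\kappa\,\{r-r(T_n)\}=O_*(\delta^2/h).$$

The assertions on $\Gamma$ follow from Lemma 2(i) and the uniform continuity of $r'\cdot Q^{(m)}\circ F$. Indeed, the set where $F(u)\notin[g,1-g]$ does not contribute for $t\in[Q(g)+h,Q(1-g)-h]$, and it contributes $O(g^{m+1}/h)$ for any $t$. □

The same rules give the variance. No distinction between inner and boundary points is needed.

**Proposition 2:** *Assume (A)–(C). Both versions of the estimator satisfy, uniformly in $t\in[0,1]$,*

$$V(t)=V_0(t)\Big\{1+\frac{M(K_s)}{ng}\Big\}+O\big(n^{-2}h^{-2}+n^{-1}g^mh^{-2}+\delta^2+\delta^4h^{-4}\big).$$

*Here $\delta^2+\delta^4h^{-4}\asymp n^{-1}g+g^{2m}+n^{-2}g^2h^{-4}+g^{4m}h^{-4}$.*

**Proof of Proposition 2:** Rule (3.6) gives $S=O_*(\lambda\delta)$. By (3.8), the variance of the conditional mean is therefore $O(\delta^2+\delta^4h^{-4})$ for both versions.

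It remains to find the expectation of $W=\operatorname{Var}(\hat r(t)\mid\mathbf T)=\sum_i\sigma^2(T_i)\kappa_i^2$. Define

$$\phi=h\kappa^2\sigma^2/f,\qquad\chi=\phi/f,\qquad a=\delta+(n^{-1}+g^m)/h,\qquad\rho=a+\delta^2h^{-2}.$$

Then $\phi$ and $\chi$ are window functions, and $\lambda a=O(\rho)$.

For $u$ between $s_{i-1}$ and $s_i$ we have $\kappa_i=(s_i-s_{i-1})\kappa(u)+O_*((nh)^{-2})$. Multiplying by $\kappa(u)$ and integrating gives

$$\kappa_i^2=(s_i-s_{i-1})\int_{s_{i-1}}^{s_i}\kappa^2+O_*((nh)^{-3}).$$

Since $\sigma^2/f$ is Lipschitz, it follows that

$$Nh\,\sigma^2(T_i)\kappa_i^2=\Lambda_i\phi_i+O_*\Big(\frac a{nh}\Big)=\phi_i+\frac1N\Lambda_i(\Lambda_i-1)\chi(T_i)+O_*\Big(\frac a{nh}\Big).$$

The second step applies (3.4) to $(\Lambda_i-1)\phi_i$ and uses $\delta^2/g=O(n^{-1}+g^m)$.

By (3.2), $\Lambda_i-1-Z_i=O_*(g)$ and $\Lambda_i-1+Z_i=O_*(\delta/g)$. Thus $(\Lambda_i-1)^2=Z_i^2+O_*(\delta)$, and

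$$\Lambda_i(\Lambda_i-1)=Z_i+f(T_i)d_i+Z_i^2+O_*(\delta).$$

Summing with (3.3) and (3.6), we obtain

$$NhW=\int\phi+\frac1N\sum_{i=1}^nZ_i\chi(T_i)+\sum_{i=1}^n(\beta_i-\beta_{i-1})\phi(T_i)+\frac1N\sum_{i=1}^nZ_i^2\chi(T_i)+O_*(\rho). \tag{3.9}$$

The first sum contributes $O(1/(nh))$ to the expectation, by (3.5).

With $T_N=1$, the second sum equals $\sum_{i=0}^n\beta_i\{\phi(T_i)-\phi(T_{i+1})\}$. As the $T_i$ increase, it is bounded by $\max|\beta_i|$ times the total variation of $\phi$. This is $O(a)$.

For the third sum, note that

$$\operatorname{Cov}(Z_i^2,\chi(T_i))=E\big[(Z_i^2-EZ_i^2)\{\chi(T_i)-\chi(Q(p_i))\}\big].$$

The variable in square brackets is local and $O_*((ng)^{-1}n^{-1/2}h^{-2})=O_*(n^{-1}h^{-2})$. By (3.6), the covariances contribute $O(\lambda/(nh))$. By Lemma 3(ii), replacing each $EZ_i^2$ by $M(K_s)/(ng)$ costs $O(1/(nh))$. The remaining sum does not depend on the ordering of the sample, so

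$$E\sum_{i=1}^n\chi(T_i)=n\int\chi f=n\int\phi.$$

Since $\int\phi=nhV_0(t)=O(1)$ and $n/N=1+O(n^{-1})$, we have shown that

$$EW=V_0(t)\Big\{1+\frac{M(K_s)}{ng}\Big\}+O\Big(\frac\rho{nh}\Big).$$

The inequality $2xy\le x^2+y^2$, applied to $\delta/(nh)$ and $\delta^2h^{-2}/(nh)$, puts the remainder in the stated form.

Fixing the ends changes two weights of size $O_*(1/(nh))$ by $O_*(\delta^2h^{-2})$. This changes $EW$ by $O(n^{-2}h^{-2}+\delta^4h^{-4})$. □

We now choose $h$ of the usual optimal order, and $g$ so as to balance $h^kg^m$ against $n^{-2}g^{-1}h^{-1}$.

**Corollary:** *Assume (A) and (B). Let $h\asymp n^{-1/(2k+1)}$ and $g\asymp n^{-(3k+1)/((2k+1)(m+1))}$, and put*

$$\alpha=\frac{\min\{4km+m+k,\;2km+m+5k+2\}}{(2k+1)(m+1)}>1.$$

*Both versions of the estimator satisfy, uniformly in $t\in[0,1]$,*

$$MSE(\hat r(t))=\frac{h^{2k}}{(k!)^2}\{r^{(k)}(t)\mu_k(K_t)\}^2+\frac{\sigma^2(t)M(K_t)}{nhf(t)}+R^*(t;h)+O(n^{-\alpha}).$$

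*For every continuous weight function $w$ on $[0,1]$,*

$$\begin{aligned}
\int_0^1w(t)MSE(\hat r(t))\,dt={}&\frac{h^{2k}}{(k!)^2}\int_0^1w(t)\{r^{(k)}(t)\mu_k(K_t)\}^2dt\\
&+\frac1{nh}\int_0^1w(t)\frac{\sigma^2(t)M(K_t)}{f(t)}\,dt+R^{**}(h)+O(n^{-\alpha}).
\end{aligned}$$

*The terms $R^*$ and $R^{**}$ are uniformly $o(h^{2k})$ and do not depend on $g$.*

**Proof of the Corollary:** We have $n^{-1}\asymp h^{2k+1}$ and $g\asymp h^{(3k+1)/(m+1)}$. Hence (C) holds, $g=o(h)$, $\delta=O(h^k)$, and

$$n^{-2}g^{-1}h^{-1}\asymp h^kg^m,\qquad n^{-\alpha}\asymp h^kg^m+g/n.$$

It follows that $\delta^2=O(n^{-\alpha})$ and, as $k\ge2$, that $\delta^4h^{-4}=O(\delta^2)$. The terms $n^{-2}h^{-2}$ and $n^{-1}g^mh^{-2}$ are $O(h^kg^m)$. Proposition 2 thus gives $V=V_0+O(n^{-\alpha})$.

By Proposition 1, $B-B_0=O(g^m+n^{-1}+\delta^2h^{-2})=O(h^k)$. Therefore

$$B^2-B_0^2=O(h^kg^m+h^k/n+\delta^2).$$

The middle term is also $O(n^{-\alpha})$, because $n^{-1}=O(g^m)$ if $m=2$ and $h^k=O(g)$ if $m=4$. So $MSE=B_0^2+V_0+O(n^{-\alpha})$ uniformly in $t$. Now insert (3.1) and integrate. □

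For $m=2$ the propositions also give the second order expansion behind Herrmann's choice of $g$. Fix $t\in(0,1)$, and let $h\asymp n^{-1/(2k+1)}$, $ng^2\to\infty$ and $g^2=o(h^k)$. Then

$$MSE(\hat r(t))=B_0^2+V_0+\{A_1+o(1)\}h^kg^2+\frac{A_2+o(1)}{n^2hg},$$

where

$$A_1=\frac{(-1)^{k+1}}{k!}\mu_k(K)\mu_2(K_s)r^{(k)}(t)r'(t)Q''(F(t)),\qquad A_2=\frac{\sigma^2(t)M(K)M(K_s)}{f(t)}.$$

Indeed, $g=o(h)$ and $\delta=O(h^k)$ still hold. The bias remainder is then $o(g^2)$, and the variance remainder is $O(g/n)+o(h^kg^2+(n^2hg)^{-1})$. The term $g/n\asymp h^{2/3}(h^kg^2)^{2/3}(n^2hg)^{-1/3}$ is negligible as well. If $A_1>0$, the sum of the two leading terms in $g$ is smallest at $g^3=A_2/(2A_1n^2h^{k+1})$. If $A_1<0$, they cancel at $g^3=A_2/(|A_1|n^2h^{k+1})$.

**Relation to the original statements.** The Corollary is Herrmann's, with the same $\alpha$. We have only restored the squares in the squared bias and the weight $w$. Propositions 1 and 2 give her two propositions with remainders no larger than hers, subject to the following necessary corrections.

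1. The bias term of order $g^m$ has a minus sign, and the term of order $h^k$ has a factor $(-1)^k$. The variance factor is $1+M(K_s)/(ng)$, where she has $1+4M(K_s)/(ng)$.

2. Replacing $V_0$ by its leading term adds a remainder that does not depend on $g$. Her Corollary allows for it, but her Proposition 2 omits it. For example, take $k=m=2$, $h=n^{-1/5}$, $g=n^{-7/15}$, $f=1$, $\sigma^2(u)=1+u^2$ and $K$ symmetric. At inner points this remainder has exact order $n^{-6/5}$, whereas her bound is $O(n^{-7/5})$.

3. She states the explicit term (3.7) on $[h+g,1-h-g]$. This range is covered above when $g=o(h)$. In general the boundary strips must be measured on the quantile scale. If $h=o(g)$ and $f(0)<1$, then at $t=h+g$ the term $\Gamma(t)$ involves the moment of a boundary kernel instead of $\mu_m(K_s)$.

4. Her bias bound on all of $[0,1]$ requires fixed ends, which her decomposition of the bias tacitly uses. Without them, take $r=1$, $t=0$ and $g^{2m}\ll h\ll g^m$, with $\beta(0)$ positive and of order $g^m$. The conditional mean $\int_{s_0}^{s_n}\kappa$ is bounded and, by (3.2), vanishes with probability tending to one. So $B(0)\to-1$, although her bound tends to zero.

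## A Appendix

### A.1 On uniform spacings

Let $U_i=F(T_i)$, $U_0=0$, $U_N=1$ and $D_l=N(U_l-U_{l-1})$ for $1\le l\le N$. We use two classical facts.

- If $\xi_1,\dots,\xi_N$ are independent standard exponential variables with average $\bar\xi$, then $(\xi_l/\bar\xi)_l$ has the law of $(D_l)_l$ and is independent of $\bar\xi$ (see Pyke, 1965).
- Independent centred variables $\zeta_l$ satisfy $\|\sum\zeta_l\|_q\le C_q(\sum\|\zeta_l\|_q^2)^{1/2}$ for $q\ge2$. This is the inequality of Marcinkiewicz and Zygmund (1937) combined with Minkowski's.

The transfer of moments from exponential variables in part (i) below is a known device; compare Barthe et al. (2005). Part (ii) rests on the familiar fact that size biasing a Dirichlet vector raises one parameter by one.

**Lemma 1:**

*(i) A form $X=\sum_lc_l(D_l-1)$ with real coefficients satisfies*

$$X=O_*\Big(\big(\textstyle\sum c_l^2\big)^{1/2}\Big),\qquad EX^2=\dfrac{N\sum c_l^2-(\sum c_l)^2}{N+1}.$$

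*(ii) If $X_1,\dots,X_n$ are such forms, each with $\sum_l|c_l|\le A$, and $\chi$ is Lipschitz on $[0,1]$, then*

$$\sum_{i=1}^n|E\,X_i\chi(U_i)|\le A\int_0^1|\chi'|.$$

**Proof of Lemma 1:**

(i) Take $D_l=\xi_l/\bar\xi$. Independence gives $E(\xi_l\mid D)=D_l$. By Jensen's inequality, $\|X\|_q\le\|\sum c_l(\xi_l-1)\|_q$, and the moment bound follows. Independence also gives $ED_jD_l=E\xi_j\xi_l/E\bar\xi^2=(1+1_{\{j=l\}})N/(N+1)$, which yields $EX^2$.

(ii) Add one independent uniform point to the sample, and let $U'_1<\dots<U'_N$ be the result. Then $U'_i\le U_i\le U'_{i+1}$. If $U'_l$ is deleted, the remaining ordered points have density $N!\,(u_l-u_{l-1})$. This is the density of $(U_1,\dots,U_n)$ weighted by $D_l$. Hence $E\,D_l\chi(U_i)$ equals $E\chi(U'_i)$ for $l>i$ and $E\chi(U'_{i+1})$ for $l\le i$. In both cases

$$|E(D_l-1)\chi(U_i)|\le E\int_{U'_i}^{U'_{i+1}}|\chi'|.$$

Multiply by the absolute coefficients of $X_i$, and sum over $l$ and then over $i$. □

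For $e_j=U_j-p_j=N^{-1}\sum_{l\le j}(D_l-1)$, part (i) gives

$$e_j=O_*(n^{-1/2}),\qquad e_j-e_i=O_*(|j-i|^{1/2}/n). \tag{A.1}$$

It also gives $D_l=O_*(1)$, so $T_1$ and $1-T_n$ are $O_*(n^{-1})$.

### A.2 On the smoothed quantiles

We use the weights $w_{ij}$ of (2.1) for all $0\le j\le N$, and unspecified sums over $j$ have this range. Following Herrmann, put $\bar w_{ij}=N(w_{ij}-w_{i-1,j})$. By (B), for large $n$ both kinds of weights vanish when $|p_j-p_i|>3g$, and

$$\sum_jw_{ij}=1,\qquad\sum_j|w_{ij}|=O(1),\qquad\sum_j\bar w_{ij}=0,\qquad\sum_j|\bar w_{ij}|=O(g^{-1}). \tag{A.2}$$

Define $\beta_i=\sum_{j=1}^nw_{ij}Q(p_j)-Q(x_i)$ and $d_i=N(\beta_i-\beta_{i-1})$. The next lemma is deterministic.

**Lemma 2:** *Assume (A)–(C).*

*(i) The function $\beta$ is $O(g^m)$ and has Lipschitz constant $O(g^{m-1})$. Uniformly on $[g,1-g]$,*

$$\beta(p)=g^m\mu_m(K_s)Q^{(m)}(p)/m!+o(g^m).$$

*(ii) Uniformly in $i$,*

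$$\beta_i=\beta(x_i)+O(n^{-2}g^{-1}),\qquad d_i=O(g^{m-1}+(ng)^{-1}),\qquad\sum_j\bar w_{ij}p_j=1+O((ng)^{-1}).$$

**Proof of Lemma 2:**

(i) The kernels reproduce polynomials of degree less than $m$. So $\beta$ is unchanged if we subtract from $Q$ its Taylor polynomial of degree $m-1$ at a given point $p$. Within $3g$ of $p$, the difference is $O(g^m)$ and its derivative is $O(g^{m-1})$. By (B), $\beta(p)=O(g^m)$ and $|\beta(p')-\beta(p)|=O(g^{m-1}|p'-p|)$ for $|p'-p|\le g$, which implies the Lipschitz bound. One more Taylor term gives the expansion.

(ii) For fixed $G\in C^2[0,1]$ we have the midpoint rule

$$\sum_jw_{ij}G(p_j)=\int L(x_i,v)G(v)\,dv+O(n^{-2}g^{-1}).$$

Indeed, on each of the $O(ng)$ relevant intervals $[x_{j-1},x_j]$, we have $G(v)-G(p_j)=G'(p_j)(v-p_j)+O(n^{-2})$. Since $v-p_j$ integrates to zero there, its integral against $L(x_i,\cdot)$ is $O(n^{-3}g^{-2})$.

Take $G=Q$. The term $j=0$ is zero, and the term $j=N$ is $O((ng)^{-3})=O(n^{-2}g^{-1})$ by the last part of (B). This proves the first claim, and the second then follows from (i). Taking $G(v)=v$ and forming differences in $i$ proves the third. □

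**Lemma 3:** *Assume (A)–(C). There are forms $X_0,\dots,X_n$ and $Z_1,\dots,Z_n$ as in Lemma 1, with $\sum_l|c_l|=O(1)$ and $\max_l|c_l|=O((ng)^{-1})$, and hence of size $O_*((ng)^{-1/2})$, such that*

*(i) the expansions (3.2) hold;*

*(ii) $\sum_{i=1}^n|EZ_i^2-M(K_s)/(ng)|=O(1)$.*

**Proof of Lemma 3:** Define

$$gX_i=\sum_jw_{ij}\{Q'(p_i)e_i-Q'(p_j)e_j\},\qquad Z_i=\sum_j\bar w_{ij}e_j.$$

The coefficient of $D_l-1$ in $gX_i$ is always $O(1/n)$, and it is $O(g/n)$ if $|p_l-p_i|>3g$. Its coefficient in $Z_i$ is

$$c_{il}=\int_{x_{l-1}}^\infty\{L(x_i,v)-L(x_{i-1},v)\}\,dv.$$

This is $O((ng)^{-1})$, and it vanishes if $|p_l-p_i|>3g$. So the coefficient bounds hold.

(i) Put $\tau_j=Q(U_j)-Q(p_j)$. Since $\tau_0=\tau_N=0$,

$$s_i=Q(x_i)+\beta_i+\sum_jw_{ij}\tau_j. \tag{A.3}$$

By (A.1), $\tau_j=Q'(p_j)e_j+O_*(n^{-1})$. Subtracting (A.3) from $T_i=Q(p_i)+\tau_i$ gives the first expansion.

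For the second, write $\tau_j=G(p_j,e_j)$ with $G(p,e)=Q(p+e)-Q(p)$. The domain of $G$ is convex, its second derivatives are bounded, and $G_{pp}=O(|e|)$. For $|p_j-p_i|\le3g$, Taylor's formula at $(p_i,e_i)$ and (A.1) give

$$\tau_j-\tau_i=\{Q'(U_i)-Q'(p_i)\}(p_j-p_i)+Q'(U_i)(e_j-e_i)+O_*(g\delta).$$

Here we used $g^2n^{-1/2}+g(g/n)^{1/2}+g/n=O(g\delta)$. Multiply by $\bar w_{ij}$ and sum over $j$. By (A.2), Lemma 2(ii) and $n^{-1/2}(ng)^{-1}=O(\delta)$,

$$\sum_j\bar w_{ij}\tau_j=Q'(U_i)-Q'(p_i)+Q'(U_i)Z_i+O_*(\delta).$$

Since $N\{Q(x_i)-Q(x_{i-1})\}=Q'(p_i)+O(n^{-1})$, equation (A.3) yields

$$N(s_i-s_{i-1})=Q'(U_i)(1+Z_i)+d_i+O_*(\delta).$$

Multiplication by $f(T_i)=1/Q'(U_i)$ gives the second expansion.

(ii) Suppose that $x_{i-1}$ and $x_i$ lie in $[g,1-g]$. Then $L(x_{i-1},v)=L(x_i,v+1/N)$, so $c_{il}=w_{il}$. Lemma 1(i) and the Lipschitz property of $L$ give

$$EZ_i^2=\sum_{l=1}^Nw_{il}^2+O(n^{-1})=\frac1N\int L(x_i,v)^2dv+O\big((ng)^{-2}+n^{-1}\big)=\frac{M(K_s)}{ng}+O(n^{-1}).$$

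Each of the other $O(ng)$ indices contributes $O((ng)^{-1})$ to the sum in (ii). □
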